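\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Hyp}{\mathbb{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rA}{\mathbf{A}}
\newcommand{\rI}{\mathbf{I}}
\newcommand{\rJ}{\mathbf{J}}
\newcommand{\rN}{\mathbf{N}}
\newcommand{\rR}{\mathbf{R}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rT}{\mathbf{T}}
\newcommand{\rU}{\mathbf{U}}
\newcommand{\rV}{\mathbf{V}}
\newcommand{\rW}{\mathbf{W}}
\newcommand{\rY}{\mathbf{Y}}
\newcommand{\rZ}{\mathbf{Z}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Three Bootstrap Samples Suffice: Tight PAC Bounds for Bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}

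\begin{document}
\maketitle

\begin{abstract}
Larsen (2023) proved that bagging, the majority vote of empirical risk minimizers trained on bootstrap samples, is an optimal PAC learner in the realizable setting. With $m$ training samples and failure probability $\delta$, his proof needs $\Omega(\ln(m/\delta))$ bootstrap samples and gives a constant above $10^{21}$. He left the improvement of both as open problems. Rawal and Zhivotovskiy (2026) have since shown that three voters are enough for a different algorithm, which trains them on disjoint parts of the data.

We show that bagging itself is optimal with any number $t\ge 3$ of bootstrap samples, with a constant below $300$ at the usual bootstrap size $n=m$. We then determine its worst-case error, up to universal constants, for every $n$ and every $t \geq 3$. Finally, we prove that the exact coefficient of $\ln(1/\delta)/m$ in the error approaches $e^{n/m}$ as $t$ grows. For $n\le m$, this is strictly better than what the vote on three disjoint parts can achieve.
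\end{abstract}

\section{Introduction}
\label{sec:intro}
In realizable PAC learning~\cite{valiant}, an unknown concept $c$ from a known class $\Hyp$ labels an input domain $\Xs$ by $\{-1,1\}$. A learner sees a training set $\rS$ of $m$ samples $(\rx_i,c(\rx_i))$, with the $\rx_i$ drawn independently from an unknown distribution $\Dist$. It seeks a hypothesis $h$ whose error $\Loss_\Dist(h)=\Pr_{\rx\sim\Dist}[h(\rx)\ne c(\rx)]$ is small with probability $1-\delta$. How small the error can be is governed by the VC-dimension $d$ of $\Hyp$, the largest number of points on which $\Hyp$ realizes every labeling~\cite{vc}.

\emph{Empirical risk minimization} (ERM) returns any $h\in\Hyp$ that is correct on $\rS$. Its error is $O((d\ln(e+m/d)+\ln(1/\delta))/m)$~\cite{behw}, and some ERM algorithms do pay the logarithmic factor~\cite{auer}. The general lower bound is only $\Omega((d+\ln(1/\delta))/m)$~\cite{behw,ehkv}. Hanneke~\cite{hanneke}, following Simon~\cite{simon}, matched it by a majority vote of ERMs on polynomially many structured sub-samples.

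Larsen~\cite{larsen} then showed that Breiman's \emph{bagging}~\cite{breiman} is optimal too. Bagging draws $t$ independent \emph{bootstrap samples}, each made of $n$ uniform draws with replacement from $\rS$. It runs ERM on each and returns the majority vote, which we call $\rf_t$. Larsen's theorem says that $\Loss_\Dist(\rf_t)\le a(d+\ln(1/\delta))/m$ with probability $1-\delta$, provided that $t\ge 18\ln(2m/\delta)$ and $0.02m\le n\le m$. The constant $a$ from his proof exceeds $10^{21}$. He asked whether the dependence of $t$ on $\delta$ can be improved, and suggested that the true constant is far smaller.

Later progress has come from changing the algorithm. \emph{Majority-of-Three} votes among ERMs trained on three disjoint thirds of $\rS$. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy~\cite{ahlz} proved it optimal in expectation, and Rawal and Zhivotovskiy~\cite{rz} proved it optimal with high probability, with $a=10^7$. Variants of bagging that resample prefixes of $\rS$ are analysed, in more general learning models, in~\cite{montasser,hs,alm}. Their number of voters need not grow with $m$, but it still grows with $\ln(1/\delta)$.

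\paragraph{Our Contribution.}
We analyse bagging without any modification, and we remove both restrictions in Larsen's theorem. Throughout, $m\ge2$, $n,d\ge1$ and $0<\delta<1$. We write
\[
\rho=(1-1/m)^n
\]
for the probability that a bootstrap sample leaves out a given index. The ERM algorithm is an arbitrary deterministic map from labeled sequences to consistent hypotheses in $\Hyp$. A tied vote counts as a mistake. The lower bounds in our theorems use strict majorities, so the theorems hold for every tie-breaking rule.

Our first result answers both of Larsen's questions.
\begin{theorem}
\label{thm:three}
For every class $\Hyp$ of VC-dimension at most $d$, every $c\in\Hyp$, every $\Dist$ and every ERM algorithm, it holds with probability at least $1-\delta$ that, simultaneously for all $t\ge3$,
\[
\Loss_\Dist(\rf_t)\le\frac{31d+25\ln(4/\delta)}{\rho(1-\rho)\,m}.
\]
For $n=m$, the error is at most $(134d+108\ln(4/\delta))/m\le 300(d+\ln(1/\delta))/m$.
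\end{theorem}
Here $\rf_t$ uses the first $t$ of an infinite sequence of bootstrap samples, so $t$ may be chosen after looking at the data. With $t\le2$, the logarithmic factor of a single ERM returns (see Section~\ref{sec:lower}).

Our second result describes bagging for all parameter values. Let $\eps^*=\eps^*(m,n,t,d,\delta)$ be the least $\eps$ such that $\Pr[\Loss_\Dist(\rf_t)>\eps]\le\delta$ for all classes of VC-dimension at most $d$, all $c$ and $\Dist$, and all ERM algorithms.
\begin{theorem}
\label{thm:tight}
For all $t\ge3$ and $\delta\le1/10$, we have $\eps^*=\Theta(\min\{1,\Psi\})$ with universal constants, where
\[
\Psi=
\begin{cases}
\dfrac dn+\dfrac{\ln(1/\delta)}{\min\{m,nt\}} & \text{if } n\le m,\\[3ex]
\min\left\{e^{n/m}\cdot\dfrac{d+\ln(1/\delta)}m,\ \dfrac{d\ln(e+m/d)+\ln(1/\delta)}m\right\} & \text{if } n>m.
\end{cases}
\]
\end{theorem}
Up to constants, further bootstrap samples thus help only the confidence term, and only until $nt$ reaches $m$. Large bootstrap samples are harmful: already at $n=m\ln\ln(m/d)$, no number of voters improves on the worst case of a single ERM.

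Our third result gives the exact constant in front of the confidence term.
\begin{theorem}
\label{thm:exact}
For every $0<\eta<1$ there is a constant $C$, depending only on $\eta$, such that whenever $\eta m\le n\le m/\eta$ and $t\ge C$,
\[
\eps^*\le\frac{(1+\eta)\,e^{n/m}\ln(1/\delta)+Cd}{m}.
\]
Conversely, fix $d$, $\delta$ and $\alpha>0$, and let $m\to\infty$ with $n/m\to\alpha$ and with $t=t(m)$ arbitrary. Then $\liminf m\eps^*\ge e^\alpha(\ln(1/\delta)-7)$.
\end{theorem}
For large $t$, the coefficient is therefore $e$ at $n=m$ and below $1.03$ at $n=0.02m$. For Majority-of-Three it is at least $3$, as we show in the appendix. So when $\ln(1/\delta)/d$ is large and $m\to\infty$, standard bagging with constantly many voters has strictly smaller worst-case error than Majority-of-Three.

Section~\ref{sec:overview} recalls the argument of Rawal and Zhivotovskiy and explains what we add to it. Sections~\ref{sec:three}, \ref{sec:tight} and~\ref{sec:exact} prove the three theorems in order, and Section~\ref{sec:conclusion} lists what remains open.

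\section{Proof overview}
\label{sec:overview}
We begin with notation, most of it from~\cite{larsen}. Random variables are in bold, and we make the usual measurability assumptions. We abbreviate $\ell=\ln(1/\delta)$ and $z_+=\max\{z,0\}$, and write $\Dist(R)$ for the probability of $R\subseteq\Xs$. The \emph{error sets} $\{x:h(x)\ne c(x)\}$ with $h\in\Hyp$ form a family $\Err$ of VC-dimension at most $d$.

A vector $I\in[m]^n$ specifies a bootstrap sample $S(I)$ of a training set $S$, and $D(I)$ is the set of indices occurring in $I$. Let $A_S(I)\in\Err$ be the error set of ERM on $S(I)$. Bagging uses independent uniform vectors $\rI_1,\rI_2,\dots$, and we put
\[
\rA_i=A_\rS(\rI_i),\qquad \rZ_{ij}=\Dist(\rA_i\cap\rA_j),\qquad \rU_t=\binom t2^{-1}\sum_{i<j\le t}\rZ_{ij}.
\]
Finally, an \emph{avoiding set of order $N\ge0$} for a distribution is a random member of $\Err$ that is a function of $N$ i.i.d.\ points from that distribution and contains none of them.

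\paragraph{Majority-of-Three and its Analysis.}
A vote can err only where two voters err, so one studies overlaps of error sets, an idea due to Simon~\cite{simon}. For independent copies $\rA,\rA'$ of an avoiding set of order $N$, the $q$-th moment of $\Dist(\rA\cap\rA')$ is the average of $\Pr[x_1,\dots,x_q\in\rA]^2$ over test points $x_1,\dots,x_q$. The case $q=1$ is treated in~\cite{ahlz} by applying a VC bound inside the level sets of $x\mapsto\Pr[x\in\rA]$. Rawal and Zhivotovskiy~\cite{rz} integrate out one test point at a time, conditioning on the earlier ones lying in $\rA$. They bound the $q$-th moment by $(62400(d+q)/N)^q$.

\paragraph{Bagging Analysis.}
Two bootstrap samples share much of their data, but once the shared samples are fixed, their error sets are independent avoiding sets. Their orders have mean $\rho(1-\rho)m$. Together with~\cite{rz}, this observation would give Theorem~\ref{thm:three} with a large constant. To get a small one, we keep their recursion but replace the VC tail bound by an exponential moment bound that loses nothing in the exponent. We also arrange the recursion so that the random orders can be replaced by their mean.

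The upper bounds in Theorem~\ref{thm:tight} apply the same conditioning to about $\min\{t,m/n\}$ bootstrap samples at once. For the lower bounds, think of an ERM that errs on the first point it has not seen, in a domain of points of mass $w/m$. A point missed by a bootstrap sample is missed by all of $\rS$ with probability about $e^{-\rho w}$. With roughly this probability, most voters pick the same point. So $w$ can be as large as $\ell/\rho\approx e^{n/m}\ell$.

To match this constant in Theorem~\ref{thm:exact}, we would like to use the $\rho m$ samples left out by one bootstrap sample as a test set for the entire vote. The obstacle is that many bootstrap samples together leave out almost nothing. We therefore replace them, in the analysis only, by a few nearly identical bootstrap samples, which jointly leave out almost $\rho m$ samples. A packing argument shows that when bagging fails, the choices of bootstrap samples with large overlap usually contain a large product set. Reverse hypercontractivity shows that the nearly identical ones land in this product set often enough. Their overlap is then large under $\Dist$ but contains few of the left-out samples, which is unlikely.

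\section{Three bootstrap samples suffice}
\label{sec:three}
Define $\lambda=\rho(1-\rho)m$ and $\Gamma_q=e^{1.25d+0.27}(4.04q/e)^q$. The heart of Theorem~\ref{thm:three} is a bound for a single pair.
\begin{lemma}
\label{lem:pair}
For every integer $q\ge1$, we have $\E[\rZ_{12}^q]\le\Gamma_q/\lambda^q$.
\end{lemma}
We first derive the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
A point where $\rf_t$ errs lies in $\rA_i\cap\rA_j$ for at least $\binom{\lceil t/2\rceil}2$ pairs. For $t\ge3$ this is at least $\binom t2/6$, so
\begin{equation}
\label{eq:vote}
\Loss_\Dist(\rf_t)\le6\rU_t.
\end{equation}
By exchangeability, $\rU_t$ is the conditional expectation of $\rZ_{12}$ given $\rS$, the multiset $\{\rI_1,\dots,\rI_t\}$ and $\rI_{t+1},\rI_{t+2},\dots$. This information decreases with $t$, so $(\rU_t)_{t\ge2}$ is a reverse martingale. Doob's maximal inequality and Lemma~\ref{lem:pair} give
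\[
\Pr\Big[\sup_{t\ge2}\rU_t>4.04q/\lambda\Big]\le\Gamma_q/(4.04q)^q=e^{1.25d+0.27-q}.
\]
Choosing $q=\lceil1.25d+0.27+\ell\rceil\le1.25d+\ln(4/\delta)$ yields
\begin{equation}
\label{eq:tail}
\Pr\Big[\sup_{t\ge2}\rU_t>\big(5.05d+4.04\ln(4/\delta)\big)/\lambda\Big]\le\delta.
\end{equation}
With~\eqref{eq:vote}, this is the first claim. The second is trivial for $m<100$. For $n=m\ge100$ we have $0.366\le\rho\le1/e$, hence $\lambda\ge0.232m$, and it follows from the first.
\end{proof}

\subsection{Conditioning on the Shared Samples}
We reduce Lemma~\ref{lem:pair} to the following sharpening of the moment bound in~\cite{rz}.
\begin{lemma}
\label{lem:overlap}
Let $\rA,\rA'$ be independent avoiding sets of orders $N,N'$ for any distribution $\Dist$, and let $\rZ=\Dist(\rA\cap\rA')$. For every integer $q\ge1$,
\[
\E[\rZ^q]\le\frac{\Gamma_q}2\left(\frac{N!}{(N+q)!}+\frac{N'!}{(N'+q)!}\right).
\]
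Moreover, $\E[e^{N_0\rZ/9}]\le e^{3d}$ for all $0\le N_0\le\min\{N,N'\}$.
\end{lemma}
We also use that bin loads in a balls and bins experiment are negatively associated~\cite{dr}. In particular, for $\rI$ uniform in $[m]^n$, $Q\subseteq[m]$ and $z\in[0,1]$,
\begin{equation}
\label{eq:na}
\E\big[z^{|Q\cap D(\rI)|}\big]\le\big(1-(1-\rho)(1-z)\big)^{|Q|},\qquad
\E\big[z^{|Q\setminus D(\rI)|}\big]\le\big(1-\rho(1-z)\big)^{|Q|}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Condition on $\rI_1,\rI_2$ and on the samples indexed by $D(\rI_1)\cap D(\rI_2)$. Then $\rA_1$ is a function of the $\rN=|D(\rI_1)\setminus D(\rI_2)|$ samples that only $\rI_1$ uses, and it contains none of them. The same holds for $\rA_2$ with a disjoint set of samples. So Lemma~\ref{lem:overlap} applies. The two orders have the same distribution, and thus $\E[\rZ_{12}^q]\le\Gamma_q\,\E[\rN!/(\rN+q)!]$.

Applying~\eqref{eq:na} first to $\rI_2$ and then to $\rI_1$ gives $\E[z^\rN]\le(1-\rho(1-\rho)(1-z))^m\le e^{-\lambda(1-z)}$. By the Beta integral,
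\[
\E\left[\frac{\rN!}{(\rN+q)!}\right]=\int_0^1\E[z^\rN]\frac{(1-z)^{q-1}}{(q-1)!}\dd z\le\int_0^\infty e^{-\lambda v}\frac{v^{q-1}}{(q-1)!}\dd v=\lambda^{-q}.\qedhere
\]
\end{proof}

\subsection{Moments of an Overlap}
As in~\cite{rz}, we handle one test point at a time. A single step is the following.
\begin{lemma}
\label{lem:step}
Let $\rA$ be an avoiding set of order $N$, let $F$ be an event of probability $r>0$, and let $p(x)=\Pr[x\in\rA\mid F]$. For every $s>1$,
\[
N\int p^s\dd\Dist\le s\left(d\ln3+\frac d{s-1}+\ln\frac1r\right).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
For $0\le j\le q$, let
\[
p_j(x_1,\dots,x_j)=\Pr[x_1,\dots,x_j\in\rA],\qquad s_j=\frac32+\frac j{2q},\qquad M_j=\int p_j^{s_j}\dd\Dist^j,
\]
with $p_0=M_0=1$. Define $p_j'$ and $M_j'$ likewise from $\rA'$. Since $s_q=2$, independence gives $\E[\rZ^q]=\int p_qp_q'\dd\Dist^q\le(M_q+M_q')/2$. It is therefore enough to bound $M_q$.

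Fix $j\ge1$, write $s=s_j$, and fix $x_1,\dots,x_{j-1}$ with $r=p_{j-1}(x_1,\dots,x_{j-1})>0$. Apply Lemma~\ref{lem:step} to the event $x_1,\dots,x_{j-1}\in\rA$. As $p_j=r\,p(x_j)$ and $\int p^s\dd\Dist\le1$,
\[
(N+j)\int p_j^s\dd\Dist(x_j)\le r^s s v,\qquad\text{where } v=d\ln3+\frac d{s-1}+\ln\frac1r+\frac js.
\]
Now use $v\le(2q/e)e^{v/(2q)}$. This lowers the exponent of $r$ from $s_j$ to $s_{j-1}$. We have $2q(s-1)=q+j$ and $j/(2qs)=1-3/(2s)$. With $\phi(s)=\ln s+1-3/(2s)$, integrating over $x_1,\dots,x_{j-1}$ gives
\[
(N+j)M_j\le\frac{2q}e\exp\left(\phi(s_j)+\frac{d\ln3}{2q}+\frac d{q+j}\right)M_{j-1}.
\]
We multiply these inequalities for $j=1,\dots,q$. The terms with $d$ sum to at most $d(\frac12\ln3+\ln2)\le1.25d$. The function $\phi$ is concave, with $\phi(7/4)\le\ln2.02$ and $\phi'(7/4)=52/49$. Since $\sum_{j=1}^q(s_j-7/4)=1/4$, we get $\sum_j\phi(s_j)\le q\ln2.02+0.27$. Hence $M_q\le\Gamma_qN!/(N+q)!$, which proves the first claim.

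For the second, $(q/e)^q\le q!$ implies $\E[(N_0\rZ)^q]\le e^{1.25d+0.27}4.04^q\,q!$. Summing the exponential series gives $\E[e^{N_0\rZ/9}]\le2e^{1.25d+0.27}\le e^{3d}$.
\end{proof}

\subsection{One Avoiding Set in a Fixed Region}
Lemma~\ref{lem:step} in turn follows from an exponential moment bound.
\begin{lemma}
\label{lem:local}
For an avoiding set $\rA$ of order $N$, a fixed $R\subseteq\Xs$ and $0<y\le1$,
\[
\E\big[e^{N\Dist(\rA\cap R)}\big]\le(3/y)^d\,e^{yN\Dist(R)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Take $R=\{x:p(x)>y\}$. By Jensen's inequality and Lemma~\ref{lem:local},
\[
\exp\Big(N\int_Rp\dd\Dist\Big)\le\E\big[e^{N\Dist(\rA\cap R)}\mid F\big]\le r^{-1}(3/y)^de^{yN\Dist(R)}.
\]
That is, $N\int(p-y)_+\dd\Dist\le d\ln(3/y)+\ln(1/r)$. Integrate over $y\in(0,1)$ with weight $s(s-1)y^{s-2}$. Under this weight, $(p-y)_+$ integrates to $p^s$, the constant $1$ to $s$, and $\ln(1/y)$ to $s/(s-1)$.
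\end{proof}

The last proof is a form of the classic ghost sample argument~\cite{vc,behw}. Steinke and Zakynthinou~\cite{sz} also use exponential moments over a ghost sample.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Draw an $N\times3$ array of i.i.d.\ points from $\Dist$, select a uniform position in each row, and compute $\rA$ from the selected points. For a set $T$ of positions with $j_i\le2$ of them in row $i$, the selection misses $T$ with probability $\pi(T)=\prod_i(1-j_i/3)>0$. Let $\rT$ be the set of positions whose point lies in $\rA\cap R$. It is always missed by the selection. We estimate $\E[1/\pi(\rT)]$ in two ways.

First condition on the selected points and put $z=\Dist(\rA\cap R)$. The row counts of $\rT$ are then independent $\mathrm{Bin}(2,z)$ variables. So the conditional expectation is
\[
\big((1-z)^2+\tfrac32\cdot2z(1-z)+3z^2\big)^N=(1+z+z^2)^N\ge e^{Nz}.
\]

Next condition on the array instead, and let $\rW$ count the positions whose point lies in $R$. Every possible value $T$ has $\Pr[\rT=T]\le\pi(T)$, so the conditional expectation is at most the number of possible values. By Sauer's lemma, this number is at most $\sum_{i\le d}\binom{\rW}i\le(3/y)^d(1+y/3)^{\rW}$. Finally, $\E[(1+y/3)^{\rW}]=(1+y\Dist(R)/3)^{3N}\le e^{yN\Dist(R)}$.
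\end{proof}

\section{The error of bagging for all parameters}
\label{sec:tight}
This section proves Theorem~\ref{thm:tight} and the lower bound in Theorem~\ref{thm:exact}.

\subsection{Upper Bounds}
If $m/50<n\le m$, then $1/4\le\rho\le e^{-1/50}$ and $\Psi\ge(d+\ell)/m$, so Theorem~\ref{thm:three} already gives $\eps^*=O(\Psi)$. Two ranges remain.

\paragraph{Small Bootstrap Samples.}
Let $n\le m/50$ and $k=\min\{\lfloor t/2\rfloor,\lfloor m/(50n)\rfloor\}\ge1$, so that $nk=\Omega(\min\{m,nt\})$. Put $\rW=\sum_{j=1}^k\rZ_{2j-1,2j}$. We claim that
\begin{equation}
\label{eq:small}
\E[e^{n\rW/18}]\le(4e^{3d})^k.
\end{equation}
Following Hoeffding~\cite{hoeffding}, we view $k\rU_t$ as the average of $\rW$ over all orderings of the $t$ bootstrap samples. By convexity, \eqref{eq:small} then holds with $k\rU_t$ in place of $\rW$. Markov's inequality gives $\rU_t\le18(3d+\ln4)/n+18\ell/(nk)$ with probability at least $1-\delta$, and~\eqref{eq:vote} gives $\eps^*=O(\Psi)$.

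To prove~\eqref{eq:small}, call one of the $2kn$ draws in $\rI_1,\dots,\rI_{2k}$ \emph{unique} if no other of these draws has the same index. Call a vector \emph{crowded} if fewer than $n/2$ of its draws are unique, and let $\rY$ be the number of crowded vectors. Condition on the vectors and on all samples except those indexed by unique draws. Then $\rA_1,\dots,\rA_{2k}$ are independent avoiding sets. A pair with no crowded vector contributes a factor at most $e^{3d}$, by Lemma~\ref{lem:overlap} with $N_0=n/2$. Any other pair contributes at most $e^{n/18}$. Thus $\E[e^{n\rW/18}]\le e^{3dk}\,\E[e^{n\rY/18}]$.

Fix $T\subseteq[2k]$ and reveal the draws one by one, those of the vectors in $T$ last. Each draw repeats an earlier index with conditional probability at most $2kn/m\le1/25$. A non-unique draw in $T$ is either a repeat, or the first occurrence of an index that is repeated in $T$. So if all vectors in $T$ are crowded, then at least $n|T|/4$ of their draws are repeats. This has probability at most $(2\cdot25^{-1/4})^{n|T|}\le e^{-n|T|/18}$. Therefore
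\[
\E[e^{n\rY/18}]\le\sum_{T\subseteq[2k]}e^{n|T|/18}\Pr[\text{all vectors in $T$ are crowded}]\le4^k,
\]
and~\eqref{eq:small} follows.

\paragraph{Large Bootstrap Samples.}
Let $n>m$, so that $\rho\le1/e$. We bound $\eps^*$ by each term of the minimum in $\Psi$. If $n>m^2$, the first term exceeds $1$. Otherwise $1/\rho\le e^{n/(m-1)}\le e^{n/m+2}$, and Theorem~\ref{thm:three} gives $\eps^*=O(e^{n/m}(d+\ell)/m)$.

For the second term, let $\rN=|D(\rI_1)|$. By~\eqref{eq:na}, $\E[e^{-\rN}]\le e^{-(1-1/e)^2m}\le e^{-m/3}$, and so $\E[e^{(m/3-\rN)_+}]\le2$. Also, $m\Dist(\rA_1)/3\le\rN\Dist(\rA_1)+(m/3-\rN)_+$. Condition on $\rI_1$ and apply Lemma~\ref{lem:local} with $R=\Xs$ and $y=\min\{1,d/m\}$. This gives $\E[e^{m\Dist(\rA_1)/3}]\le2(3e/y)^d$. Since $\Loss_\Dist(\rf_t)\le(2/t)\sum_i\Dist(\rA_i)$, convexity and Markov's inequality yield
\[
\eps^*\le6\big(d\ln(3e/y)+\ln(2/\delta)\big)/m=O\big((d\ln(e+m/d)+\ell)/m\big).
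\]

\subsection{Lower Bounds}
\label{sec:lower}
We use a standard hard instance for a single ERM, see~\cite{auer}. The domain is $\{0,1,\dots,K\}$ with $K\ge d$. The class consists of all hypotheses that are $+1$ on at most $d$ points of $[K]$ and $-1$ elsewhere, and $c\equiv-1$. The ERM algorithm predicts $+1$ on the first $d$ points of $[K]$ that it has not seen, or on all of them if there are fewer. Note that $\Pr[\Loss_\Dist(\rf_t)\ge\eps]>\delta$ implies $\eps^*\ge\eps$.

\paragraph{The Term with $d$.}
Let $K=d$ and $n'=\min\{m,n\}$. Give each point of $[d]$ mass $w=\min\{1/d,1/(8n')\}$ and put the rest on $0$. A bootstrap sample sees a given point of $[d]$ with probability at most $n'w\le1/8$. By Markov's inequality, half or more of the bootstrap samples see it with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ this happens for fewer than $d/2$ points. The vote errs on all other points of $[d]$, so $\eps^*\ge dw/2=\Omega(\min\{1,d/n'\})$.

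\paragraph{The Term with $\delta$.}
Let $K=d$ and $m'=\min\{m,nt\}$. Give the point $1$ mass $w=\min\{1/2,\ell/(4m')\}$ and put the rest on $0$. The bootstrap samples use at most $m'$ indices in total. So all of them miss the point $1$ with probability at least $(1-w)^{m'}\ge e^{-2wm'}>\delta$. Hence $\eps^*\ge w$.

These two bounds prove Theorem~\ref{thm:tight} for $n\le m$. For $n>m$ they give $\eps^*=\Omega(\min\{1,(d+\ell)/m\})$. The factor $e^{n/m}$ comes from the next lemma.

\begin{lemma}
\label{lem:lower}
Let $\Dist$ be uniform on $[K]$, assume $\nu:=K(1-1/K)^m\ge16d$, and put $y=\rho m/(K-1)$. For every $t\ge1$, we have $\Loss_\Dist(\rf_t)\ge\lceil d/2\rceil/K$ with probability at least $\frac14e^{-d(5+y)}$. If $y\le1/600$, the probability is at least $1/8$.
\end{lemma}
We complete both lower bounds before proving the lemma.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tight} for $n>m$]
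Let
\[
w=\min\{e^{n/m}(1+\ell/d),\ \ln(e+m/d)\}/12000,
\]
so that $\Psi=O((dw+\ell)/m)$. By the bounds above, it suffices to prove $\eps^*=\Omega(dw/m)$ when $w>1$. In that case $m/d\ge e^{12000w}-e\ge16e^{2w}$. Take $K=\lceil m/w\rceil+1\le3m/w$. Then $\nu\ge Ke^{-m/(K-1)}\ge(m/w)e^{-w}\ge16d$ and $y\le\rho w\le(1+\ell/d)/12000$.

If $\ell\le19d$, then $y\le1/600$. If $\ell>19d$, then $\ln4+d(5+y)\le7d+\ell/12000<\ell$. In both cases the probability in Lemma~\ref{lem:lower} exceeds $\delta$, so $\eps^*\ge dw/(6m)$.
\end{proof}

The same instance shows that $t\ge3$ is needed. Take $w=\ln(e+m/d)/12000>1$ and $K$ as above. The proof of Lemma~\ref{lem:lower} shows that $\rS$ misses at least $d$ points with probability at least $3/4$. The first voter then has error $d/K=\Omega(d\ln(m/d)/m)$, and for $t\le2$ it is never outvoted.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
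We may assume $\ell>7$, and also $d=1$ since $\eps^*$ is nondecreasing in $d$. Take $K=\lceil\rho m/(\ell-7)\rceil+1$. Then $y\le\ell-7$, and $m/K\to e^\alpha(\ell-7)$, so $\nu\to\infty$. By Lemma~\ref{lem:lower}, for large $m$ the error is at least $1/K$ with probability at least $e^{2-\ell}/4>\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\rT\subseteq[K]$ be the points missed by $\rS$, and $\rT_i\supseteq\rT$ those missed by the $i$-th bootstrap sample. The events that two different points are missed are negatively correlated, so $|\rT|$ has mean $\nu$ and variance at most $\nu$. Thus $\Pr[|\rT|<\nu/2]\le4/\nu\le1/4$. By~\eqref{eq:na},
\[
\E|\rT_i|=K\,\E\big[(1-1/K)^{|D(\rI_i)|}\big]\le K\big(1-(1-\rho)/K\big)^m\le\nu e^y.
\]
Put $\Delta=e^y-1$. By Markov's inequality and a union bound, with probability at least $1/2$,
\[
|\rT|\ge\nu/2\qquad\text{and}\qquad\frac1t\sum_{i=1}^t|\rT_i\setminus\rT|\le4\nu\Delta.
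\]
Fix such an outcome $T,T_1,\dots,T_t$.

Since $\Dist$ is uniform, the distribution of the error does not depend on which order of $[K]$ the ERM uses. We may therefore order the points by i.i.d.\ uniform priorities in $[0,1]$, independent of everything else. Call a point \emph{early} if its priority is at most $\theta=\min\{1,d/(32\nu\Delta)\}$, and let $r=\lceil d/2\rceil$. Consider two events:
\begin{enumerate}
\item The number of early points in $T_i\setminus T$, averaged over $i$, is less than $d/4$.
\item The set $T$ contains at least $r$ early points.
\end{enumerate}
On the first event, a strict majority of the sets $T_i\setminus T$ contain fewer than $d/2$ early points, and hence at most $d-r$. If the second event also occurs, all these voters err on the first $r$ points of $T$, and $\Loss_\Dist(\rf_t)\ge r/K$.

The events concern disjoint sets of points, so they are independent. The first has probability at least $1/2$ by Markov's inequality, since $4\nu\Delta\theta\le d/8$. For the second, the number of early points in $T$ is binomial with mean $\theta|T|\ge d\min\{8,1/(64\Delta)\}$. If $y\le1/600$, then $\Delta\le1/512$ and the mean is at least $8d$. Chebyshev's inequality then gives probability at least $1/2$.

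For general $y$, take $r$ disjoint subsets of $T$, each of size at least $|T|/(2d)$. With $z=\min\{4,1/(128\Delta)\}$, each contains an early point with probability at least $1-e^{-z}\ge1/(1+1/z)\ge e^{-y}/128$. So the second event has probability at least $e^{-d(5+y)}$.
\end{proof}

\section{The exact constant in the confidence term}
\label{sec:exact}
We now prove the upper bound in Theorem~\ref{thm:exact}. In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\eta$ only, and $C$ is chosen last, sufficiently large. Set
\[
\gamma=\eta/20,\qquad k=\lceil8\ln(8/\gamma)\rceil,\qquad \eps=\frac{(1+\eta)e^{n/m}\ell+Cd}m,\qquad u=d+\frac{m\eps}t.
\]
We may assume $\eps<1$. Then $m\ge m\eps\ge Cd$ and $1\le u\le2m\eps/C$. We have $\rho=\Omega(1)$ and $\lambda=\Omega(m)$. For large $C$, we also have $t\ge2k$ and $\rho\ge e^{-n/(m-1)}\ge(1-\gamma)e^{-n/m}$.

Let $V_S(I_1,\dots,I_k)$ be the set of points that lie in at least two of $A_S(I_1),\dots,A_S(I_k)$. The \emph{density} of $F\subseteq[m]^n$ is $|F|/m^n$. We call a training set $S$ \emph{$a$-rich} if there are sets $F_1,\dots,F_k\subseteq[m]^n$, each of density at least $e^{-a}$, such that
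\[
\Dist(V_S(I_1,\dots,I_k))\ge(1-3\gamma)\eps\qquad\text{for all }(I_1,\dots,I_k)\in F_1\times\dots\times F_k.
\]

\begin{lemma}
\label{lem:rich}
For some $a=O(u)$, we have $\Pr[\Loss_\Dist(\rf_t)>\eps]\le2\Pr[\rS\text{ is $a$-rich}]+4e^{-m\eps}$.
\end{lemma}

\begin{lemma}
\label{lem:rare}
For this $a$ and large enough $C$, we have $\Pr[\rS\text{ is $a$-rich}]\le\exp(O(u)-(1-5\gamma)\rho m\eps)$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
By the two lemmas, the failure probability is at most $\exp(O(u)-(1-5\gamma)\rho m\eps)$. For large $C$, the term $O(u)$ is at most $\gamma\rho m\eps$. Finally, $(1-6\gamma)\rho m\eps\ge(1-7\gamma)(1+\eta)\ell\ge\ell$.
\end{proof}

\subsection{Failure Comes from Rich $S$}
We use Haussler's packing bound~\cite{haussler}. It says that under any distribution, a subfamily of $\Err$ whose pairwise symmetric differences have probability more than $\xi \in (0,1)$ has at most $e(d+1)(2e/\xi)^d$ members.

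\begin{proof}[Proof of Lemma~\ref{lem:rich}]
Let $\Bad$ be the event $\Loss_\Dist(\rf_t)>\eps$, and put
\[
\rR=V_\rS(\rI_1,\dots,\rI_k),\qquad\rR'=V_\rS(\rI_{k+1},\dots,\rI_{2k}).
\]
Condition on $\rS$ and the multiset of all $t$ vectors. This fixes the error set $E$ of the vote and leaves the order of the vectors uniform. At least half of the voters err on each $x\in E$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives $\Pr[x\notin\rR]\le e^{-k/8}\le\gamma/8$. By Markov's inequality, $\Dist(E\setminus\rR)>\gamma\Dist(E)$ has probability at most $1/8$. The same holds for $\rR'$, and so
\begin{equation}
\label{eq:cover}
\Pr\big[\Bad\text{ and }\Dist(\rR\cap\rR')\ge(1-2\gamma)\eps\big]\ge\tfrac34\Pr[\Bad].
\end{equation}

Next, $\Dist(\rR)\le\binom k2\rU_k$. Apply~\eqref{eq:tail} with failure probability $e^{-m\eps}$. As $d\le m\eps$ and $\lambda=\Omega(m)$, there is a constant $1\le b=O(1)$ with $\Pr[\Dist(\rR)>b\eps]\le e^{-m\eps}$.

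Now fix outcomes $S,I_1,\dots,I_k$ for which $\rR=R$ has $\Dist(R)\le b\eps$. We partition $[m]^n$ into \emph{cells} such that any $I,I'$ in the same cell satisfy
\begin{equation}
\label{eq:cell}
\Dist\big((A_S(I)\,\triangle\,A_S(I'))\cap R\big)\le\gamma\eps/k.
\end{equation}
One cell suffices if $\Dist(R)=0$. Otherwise, take a maximal packing of $\Err$ under $\Dist(\cdot\mid R)$ at scale $\xi=\gamma/(2kb)$, and group the vectors $I$ by a member nearest to $A_S(I)$. There are at most $e^{b'd}$ cells, for a constant $b'=O(1)$.

Set $a=b'd+8k(1+m\eps/t)=O(u)$, and call a vector \emph{light} if its cell has density below $e^{-a}$. Each of $\rI_{k+1},\dots,\rI_t$ is light independently, with probability at most $e^{-8k(1+m\eps/t)}$. So $t/(8k)$ or more of them are light with probability at most $2^te^{-t-m\eps}\le e^{-m\eps}$.

Condition further on the multiset $\{\rI_{k+1},\dots,\rI_t\}$, which decides whether $\Bad$ occurs. If it has fewer than $t/(8k)$ light members, then some vector among $\rI_{k+1},\dots,\rI_{2k}$ is light with probability at most $t/(8(t-k))\le1/4$. Combined with~\eqref{eq:cover}, this shows that with probability at least $\frac12\Pr[\Bad]-2e^{-m\eps}$, all of the following hold: $\Dist(\rR)\le b\eps$, $\Dist(\rR\cap\rR')\ge(1-2\gamma)\eps$, and none of $\rI_{k+1},\dots,\rI_{2k}$ is light.

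In that case, let $F_j$ be the cell of $\rI_{k+j}$. By~\eqref{eq:cell}, replacing each $\rI_{k+j}$ by any member of $F_j$ removes mass at most $\gamma\eps$ in total from $\rR\cap\rR'$. Hence $\rS$ is $a$-rich.
\end{proof}

\subsection{Few $S$ are Rich}
A \emph{$\sigma$-noisy copy} of a vector in $[m]^n$ is obtained by marking each position independently with probability $\sigma$ and redrawing the marked entries uniformly from $[m]$. We need a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen~\cite{mos}. The appendix includes a proof.
\begin{lemma}[\cite{mos}]
\label{lem:mos}
Let $0<\sigma<1$, let $\rJ$ be uniform in $[m]^n$ and let $\rJ'$ be a $\sigma$-noisy copy of it. Every $F\subseteq[m]^n$ of density at least $e^{-a}$ satisfies $\E\big[\ln\Pr[\rJ'\in F\mid\rJ]\big]\ge-a/\sigma$.
\end{lemma}
Two more steps below have precedents. Montasser~\cite{montasser} applies an overlap bound to the empirical distribution, and Masegosa et al.~\cite{masegosa} test pairwise errors on left-out samples.

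\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Let $\sigma=\gamma\eta\rho/(4k)=\Omega(1)$ and $\beta=e^{-ka/\sigma}=e^{-O(u)}$. Independently of $\rS$, draw $\rJ$ uniformly from $[m]^n$, and then draw independent $\sigma$-noisy copies $\rJ_1,\dots,\rJ_k$ of it. Put $\rV=V_\rS(\rJ_1,\dots,\rJ_k)$, and let $\rY$ be the number of indices $i\in[m]$ with $\rx_i\in\rV$. We make three observations.

First, suppose $S$ is $a$-rich, with sets $F_1,\dots,F_k$. By Jensen's inequality and Lemma~\ref{lem:mos},
\[
\Pr\big[\Dist(\rV)\ge(1-3\gamma)\eps\mid\rS=S\big]\ge\E\Big[\prod_{j=1}^k\Pr[\rJ_j\in F_j\mid\rJ]\Big]\ge\beta.
\]

Second, let $G$ be the event that $\rJ$ leaves out at least $(1-\gamma/2)\rho m$ indices and that each copy has between $\sigma n/2$ and $2\sigma n$ marked positions. Chernoff bounds, which apply to $\rJ$ by~\eqref{eq:na}, show that $G$ fails with probability at most $(2k+1)e^{-\Omega(m)}$. For large $C$ this is at most $\beta/4$, because $1\le u\le2m/C$. On $G$, at most $2\sigma nk\le\gamma\rho m/2$ entries are redrawn. So at least $(1-\gamma)\rho m$ indices occur in none of the copies.

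Third, fix $\rS=S$, the vector $\rJ$ and the marked positions, such that $G$ holds. The redrawn entries select i.i.d.\ points from the empirical distribution $\Dist_S$ of $S$. Thus $A_S(\rJ_1),\dots,A_S(\rJ_k)$ are independent avoiding sets for $\Dist_S$, of orders at least $\sigma n/2$. By Lemma~\ref{lem:overlap}, Markov's inequality and a union bound, with probability at least $1-\beta/4$ all pairs $i<j$ satisfy
\[
\Dist_S\big(A_S(\rJ_i)\cap A_S(\rJ_j)\big)\le18\big(3d+\ln(2k^2/\beta)\big)/(\sigma n).
\]
Then $\rY=m\Dist_S(\rV)\le r$, where $r=9k^2m(3d+\ln(2k^2/\beta))/(\sigma n)=O(u)$.

Let $H$ be the event that $G$ holds, $\Dist(\rV)\ge(1-3\gamma)\eps$ and $\rY\le r$. The three observations give
\begin{equation}
\label{eq:H}
\Pr[H]\ge(\beta/2)\Pr[\rS\text{ is $a$-rich}].
\end{equation}
To bound $\Pr[H]$ from above, condition instead on $\rJ$, the marks, the copies and the samples that the copies index. This fixes $\rV$. Suppose $G$ holds and $\Dist(\rV)\ge(1-3\gamma)\eps$. At least $(1-\gamma)\rho m$ samples are still i.i.d.\ from $\Dist$, so under this conditioning
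\[
\Pr[\rY\le r]\le\gamma^{-r}\E[\gamma^\rY]\le\gamma^{-r}\big(1-(1-\gamma)\Dist(\rV)\big)^{(1-\gamma)\rho m}\le\gamma^{-r}e^{-(1-5\gamma)\rho m\eps}.
\]
The same bound therefore holds for $\Pr[H]$. Since $2\gamma^{-r}/\beta=e^{O(u)}$, the lemma follows from~\eqref{eq:H}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Bagging is an optimal PAC learner as soon as it has three voters, and its worst-case error is now known up to constants for every bootstrap size. Two questions about those constants remain.

Theorem~\ref{thm:exact} identifies the coefficient of $\ln(1/\delta)/m$ only in the limit of large $t$. Its lower bound holds for every $t$, but we do not know the exact coefficient for a fixed value such as $t=3$.

We also do not know the exact coefficient of $d/m$, and we do not expect the one in Theorem~\ref{thm:three} to be tight. Smaller constants are known for learners built on the one-inclusion graph~\cite{acsz}, which are not votes of ERMs. A natural place to gain is~\eqref{eq:vote}, where a majority is bounded using only pairs of voters.

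\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mos}]
For a positive function $g$ on $[m]^n$, let $Pg(J)$ be the mean of $g$ over a $\sigma$-noisy copy of $J$, and let $\|g\|_\sigma=(\E[g^\sigma])^{1/\sigma}$. We prove $\E[\ln Pg]\ge\ln\|g\|_\sigma$ by induction on $n$. The lemma follows by letting $g$ decrease to the indicator of $F$.

For $n=1$, scale $g$ so that $\E[g]=1$. Then $Pg=(1-\sigma)g+\sigma$. Consider
\[
\psi(z)=\sigma\ln((1-\sigma)z+\sigma)+\sigma^2(z-1)-(z^\sigma-1),\qquad
\frac{\psi'(z)}\sigma=\frac{1-\sigma}{(1-\sigma)z+\sigma}+\sigma-z^{\sigma-1}.
\]
For $z\ge1$, the last expression is at least $(1-\sigma)/z+\sigma-z^{\sigma-1}$, which is nonnegative by the AM-GM inequality. For $z\le1$, AM-GM gives $(1-\sigma)z+\sigma\ge z^{1-\sigma}$, so the expression is at most $\sigma(1-z^{\sigma-1})\le0$. Hence $\psi\ge\psi(1)=0$. Averaging $\psi(g)$ gives $\sigma\E[\ln Pg]\ge\E[g^\sigma]-1\ge\ln\E[g^\sigma]$.

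For $n>1$, let $P'$ apply the noise to positions $2,\dots,n$ only, and let $\|\cdot\|_{\sigma,1}$ denote $\|\cdot\|_\sigma$ taken over the first position only. We use in turn the case $n=1$, the concavity of $\|\cdot\|_\sigma$ on positive functions, and the induction hypothesis:
\[
\E[\ln Pg]\ge\E\big[\ln\|P'g\|_{\sigma,1}\big]\ge\E\big[\ln P'\|g\|_{\sigma,1}\big]\ge\ln\|g\|_\sigma.\qedhere
\]
\end{proof}

The last lemma justifies the comparison made after Theorem~\ref{thm:exact}.
\begin{lemma}
Fix $\delta<e^{-3}$ and let $m=3N\to\infty$. There are instances of VC-dimension $1$ on which, with probability more than $\delta$, Majority-of-Three has error at least $(3-o(1))(\ln(1/\delta)-3)/m$.
\end{lemma}
\begin{proof}
Use the instance of Section~\ref{sec:lower} with $d=1$, $K=\lceil N/(\ell-3)\rceil+1$ and $\Dist$ uniform on $[K]$. A third of $\rS$ misses a given point with probability $\pi=(1-1/K)^N\ge e^{3-\ell}$. Let $M=\lceil4/\pi\rceil\le5e^{\ell-3}$, which is at most $K$ for large $m$. The number of points of $[M]$ that this third misses has mean at least $4$ and variance at most its mean. So each voter errs on a point of $[M]$ with probability at least $3/4$. The first two voters are i.i.d., so by the Cauchy-Schwarz inequality they err on the same point with probability at least $9/(16M)>\delta$. The vote then has error at least $1/K$.
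\end{proof}

\end{document}
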